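# Exact Partition of Complex Networks From Random Walks at the Cover Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

How long must a random walk on an unknown lumpable network be observed before every vertex can be assigned to its block? The optimal order is known for block Markov chains, where the vertices of a block are interchangeable. We treat lumpable networks with arbitrary geometry, degrees and mixing time, and show that the answer is governed by the cover time $t_{\rm cov}$. If the relative eigengap is $\Delta$, the empirical normalized cut recovers the partition exactly from $O(t_{\rm cov}/\Delta^2)$ steps. We then determine the sharp constant. For two blocks of equal mass, $(1+o(1))\,t_{\rm cov}/\Delta^2$ steps suffice whenever the hitting time is of lower order, and this cannot be improved for any $\Delta\in(0,1)$. Thus, in units of the cover time, no such network is harder to partition than the uniform block model. The sharp bound extends to several unequal blocks, with a margin in place of $\Delta$. The estimators are combinatorial, and the results concern sample complexity. The proofs compare the cuts of the trajectory with Gaussian free fields.

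# 1 Introduction

Many networks can be observed only through the traffic they carry. Road systems are seen through vehicle trips, web sites through click streams, and molecular conformations through simulated dynamics. In each case one hopes to compress the network into a few meta-states. Lumpable Markov chains are a standard model for this compression [9, 15].

In this paper, we ask how long a trajectory is needed to find the meta-state of every vertex. Yang, Braverman, Zhao and Wang [18] gave an online method for this problem. Their guarantee depends on a conductance, the smallest stationary probability and an absolute eigengap. It is of order $m^3$, up to logarithms, even for the simplest two-block network on $m$ vertices. Sanders, Proutière and Yun [17] later reached the optimal order $m\log m$ for block Markov chains, whose transition probabilities depend only on the blocks of the two endpoints. Lumpability is much weaker. It prescribes only the total probability of moving to each block, so a block may be a lattice, a tree or a hierarchy of small traps.

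One obstruction is common to all implicit networks: a vertex cannot be labelled before it has been seen. We show that a constant multiple of the cover time is also sufficient, and we find the best constant. For two blocks of equal mass, the worst-case threshold is
$$n=\frac{t_{\rm cov}}{(1-\lambda_2/\lambda_3)^2},$$
where $\lambda_2<\lambda_3$ are the two smallest nonzero eigenvalues of $I-P$. As the blocks become well separated, the partition can be recovered essentially as soon as the network has been covered.

Our work is related to the sharp thresholds for the stochastic block model [1, 16] and to recovery from independent pairwise measurements on general graphs [5]. Cover times were used to bound the cost of learning a whole transition matrix in [4]. Our analysis builds on the connection between cover times and the Gaussian free field [7, 19].

**Notation:** For a probability vector $\mu$, let $\mu(f)=\sum_x\mu_xf_x$, $\langle f,g\rangle=\mu(fg)$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_U=\|f1_U\|$. We write $U\triangle B$ for the symmetric difference. A set of vertices is *nontrivial* if it is nonempty and proper. The constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one.

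# 2 Preliminaries

**Networks and Associated Markov Chains:** A network is a connected weighted graph on a set $S$ of $m$ vertices, with loops allowed. The weights satisfy $w_{xy}=w_{yx}\ge0$ and $\sum_{x,y}w_{xy}=1$. The random walk has stationary distribution $\mu_x=\sum_yw_{xy}$ and transition matrix $P_{xy}=w_{xy}/\mu_x$. Put
$$\mathcal L=I-P,\qquad L(f,g)=\langle f,\mathcal Lg\rangle,\qquad L(f)=L(f,f),\qquad W(U)=L(1_U).$$
Thus $L(f)=\sum_{\{x,y\}}w_{xy}(f_x-f_y)^2$, and $W(U)$ is the weight of the cut around $U$. The eigenvalues of $\mathcal L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$.

The hitting time $t_{\rm hit}$ is the largest expected time to go from one vertex to another. The cover time $t_{\rm cov}$ is the expected time to visit all vertices from the worst start.

**Definition 1** (Lumpable Networks [9]). *Let $2\le r<m$. A network is lumpable with respect to $S=S_1\cup\dots\cup S_r$ if $\lambda_r<\lambda_{r+1}$ and the first $r$ eigenfunctions span the functions that are constant on each block. Its relative gap is $\Delta=1-\lambda_r/\lambda_{r+1}$.*

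The definition in [18] uses the eigenvectors of $(w_{xy})$ in place of those of $P$. The two agree when $\mu$ is uniform. In a lumpable network, $P(x,S_l)$ depends only on $l$ and the block of $x$.

**Definition 2** (Leak and Margin). *The leak $\alpha$ is the largest probability that one step leaves the current block. The margin is $1-2\alpha/\lambda_{r+1}$.*

Block-constant functions satisfy $L(f)\le2\alpha\|f\|^2$. Hence $\lambda_r\le2\alpha$, and the margin is at most $\Delta$. For $r=2$, $\lambda_2$ is the sum of the two exit probabilities. For two blocks of equal mass, the margin therefore equals $\Delta$.

**Our Problem of Interest:** We observe $s^{(0)},\dots,s^{(n)}$. We know $r$ and a number $\pi>0$ such that $\mu(S_l)\ge\pi$ for all $l$. The goal is to output $S_1,\dots,S_r$ up to a permutation of the blocks.

# 3 Method

Let $\widehat\mu$ be the empirical distribution of the starting points of the observed steps. For disjoint sets $U,B$, let $N(U,B)$ count the steps between them in either direction. Put $N(\partial U)=N(U,U^c)$.

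## 3.1 An Optimization Model for the Partition

The first estimator is the normalized cut [15] of the trajectory. Over partitions of the observed vertices, we solve
$$\min_{S'_1,\dots,S'_r}\ \sum_{l=1}^r\frac{N(\partial S'_l)}{\widehat\mu(S'_l)}\quad\text{subject to}\quad\widehat\mu(S'_l)\ge\pi/2\ \text{ for all }l.\tag{1}$$

## 3.2 Refining the Partition

Call a partition *$\delta_0$-stable* if every nonempty $U\subset S'_l$ with $\widehat\mu(U)\le2\delta_0$ satisfies
$$N(U,S'_l\setminus U)>N(U,S\setminus S'_l).$$
In words, every small group of vertices exchanges more steps with its own block than with all other blocks together. Testing single vertices would not suffice, since a tightly knit group can support a wrong label.

**Algorithm 1** Exact Partition From a Random Walk

**Input:** the trajectory, $r$, $\pi$ and a radius $\delta_0$.

**(1)** Draw a Poisson variable with mean $t=n-n^{2/3}$. Keep that many initial steps, or all $n$ if it is larger.

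**(2)** Solve (1) on the retained steps.

**(3)** Output a $\delta_0$-stable partition that disagrees with this solution on a set of $\widehat\mu$-mass at most $\delta_0$, if there is one.

The first step is only a convenience for the analysis. The last step has at most one solution. Indeed, suppose $S'$ and $S''$ were two solutions, and take a nonempty $U=S'_l\cap S''_k$ with $k\ne l$. Then $\widehat\mu(U)\le2\delta_0$. More than half of the steps across $\partial U$ would join $U$ to $S'_l\setminus U$, and more than half would join it to the disjoint set $S''_k\setminus U$.

# 4 Theory

## 4.1 Recovery Within a Constant Multiple of the Cover Time

**Theorem 1** (All Lumpable Networks). *There is a constant $C$, depending only on $\pi$, with the following property. For every lumpable network, every starting vertex and every $\zeta\in(0,1/2)$, the true partition is the unique solution of (1) with probability at least $1-\zeta$, provided that*
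$$n\ge\frac{C}{\Delta^2}\Big(t_{\rm cov}+t_{\rm hit}\log\frac1\zeta\Big).$$

The bound has no additional factor involving the mixing time, $\min_x\mu_x$ or $\log m$. The proof is in Section A.2.

## 4.2 The Sharp Constant

Our main result replaces $C$ by $1+o(1)$.

**Theorem 2** (Sharp Recovery Bound). *Fix $\epsilon,\gamma,\pi\in(0,1)$. There is $\delta_0>0$, and for each $\zeta>0$ a constant $C=C(\epsilon,\gamma,\pi,\zeta)$, with the following property. Consider a lumpable network with margin at least $\gamma$ and $\lambda_2\ge\pi\alpha$. On a stationary trajectory of length*
$$n\ge(1+\epsilon)\frac{t_{\rm cov}}{\gamma^2}+C\,t_{\rm hit},$$
*Algorithm 1 recovers the partition with probability at least $1-\zeta$.*

The condition $\lambda_2\ge\pi\alpha$ is automatic for $r=2$. For two blocks of equal mass, the only spectral assumption is $\Delta\ge\gamma$.

## 4.3 Optimality

The *uniform block model* has weights $w_{xy}=(1+\gamma\sigma_x\sigma_y)/m^2$, where $\sigma\in\{\pm1\}^S$ is balanced. It has margin $\Delta=\gamma$, with $t_{\rm hit}\sim m$ and $t_{\rm cov}\sim m\log m$.

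**Theorem 3** (Lower Bounds). *Fix $\epsilon,\gamma\in(0,1)$.*

*(a) Consider any network and any method that labels only vertices it has seen. If the method succeeds with probability $1/2$ from every start, then $n\ge t_{\rm cov}/2$. If $t_{\rm hit}=o(t_{\rm cov})$ and $n\le(1-\epsilon)t_{\rm cov}$, it fails w.h.p.*

*(b) In the uniform block model with a uniformly random balanced $\sigma$, every method fails w.h.p. when $n\le(1-\epsilon)t_{\rm cov}/\gamma^2$. This holds even if $S$ and $\gamma$ are known.*

For fixed $\Delta$ and $\pi$, Theorem 1 is therefore optimal up to a constant on each network. The constant in Theorem 2 is optimal for every $\gamma$. If the margin in Theorem 2 tends to one and $t_{\rm hit}=o(t_{\rm cov})$, the threshold is exactly $(1+o(1))t_{\rm cov}$, whatever the geometry.

## 4.4 Outline of the Analysis

The factor $\gamma^2$ is easy to explain in the uniform model. Each visit to a vertex reveals two neighbors, and each neighbor contributes a factor $\sqrt{1-\gamma^2}$ to the Chernoff bound. A wrong majority thus has probability about $e^{-\gamma^2n/m}$. This is also the probability that the vertex is missed in $\gamma^2n$ steps.

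Lemma 5 extends this comparison to sets of vertices in an arbitrary network, with a capacity in place of $1/m$. A direct union bound is not available, because many sets can share nearly the same capacity. Instead we approximate each dangerous set by a level set of auxiliary free fields. The cost of this approximation is controlled by the maximum of the field, which determines $t_{\rm cov}$. Lemma 3 handles the remaining sets by showing that every cut is crossed at a constant fraction of its expected rate.

# 5 Examples

**Heterogeneous degrees.** Let $w_{xy}=\mu_x\mu_y(1+\gamma\sigma_x\sigma_y)$, where $\mu$ is any positive distribution giving mass $1/2$ to each sign. Then $\Delta=\gamma$. Theorem 2 gives the bound $(1+o(1))t_{\rm cov}/\gamma^2$ for every degree profile with $t_{\rm hit}=o(t_{\rm cov})$.

**Layered networks.** Take two copies of any network with spectral gap $g$. At each step the walker switches copies with probability $\alpha$, and otherwise moves within its copy. If $2\alpha<(1-\alpha)g$, the copies form a lumpable partition with $\Delta=1-2\alpha/((1-\alpha)g)$. For two square tori and $\alpha=g/4$, Theorem 2 separates the layers in $(4+o(1))t_{\rm cov}=\Theta(m\log^2m)$ steps. This network has bounded degree and relaxation time of order $m$.

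# 6 Conclusions and Discussions

The cover time determines the cost of exact partition, and the uniform block model is extremal. We compare this with earlier work as follows.

**(1)** The guarantees in [18, 20] for lumpable chains, and the entrywise bounds in [8] for low-rank chains, depend on mixing parameters. Theorem 1 has the optimal order on each network. **(2)** The order $m\log m$ in [17] relies on the block form of the transition matrix, while our results allow arbitrary structure inside the blocks. **(3)** The results in [1, 5, 16] use independent edge observations. **(4)** Expansion of the trace of a walk near the cover time was studied for random and pseudorandom graphs in [6, 11]. Lemma 3 is a cut estimate of this kind for arbitrary networks.

Several proof ideas have known origins. Union bounds over cuts go back to Karger [13], and the link between edge crossings and signs of the free field to Lupu [14]. The sequential summation in Lemma 3 follows the Gram–Schmidt bound for lattice Gaussians [12]. Lemma 4 is a PAC-Bayesian argument [3].

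Two questions remain open. Our estimators use exhaustive search, and we do not show that the threshold can be reached in polynomial time or with the small memory of [18]. We also do not know whether $\Delta$ can replace the margin in Theorem 2 for unequal blocks or for $r>2$.

# A Proof Details

## A.1 Tools

Give the walk independent unit exponential holding times. The local time $\ell_x(u)$ is the time spent at $x$ during $[0,u]$, divided by $\mu_x$. The number of steps from $x$ to $y$ by time $u$ can be written as $\Pi_{xy}(w_{xy}\ell_x(u))$, where the $\Pi_{xy}$ are independent unit Poisson processes. For a walk started at $o$, let $\tau(s)$ be the time at which $\ell_o$ reaches $s$.

The Gaussian free field $\eta$ has density proportional to $e^{-L(\eta)/2}$ on $\{\eta_o=0\}$ and is independent of the walk. Put $\xi=\eta-\mu(\eta)$ and $M=\mathbb E\max_x\eta_x$. Neither $M$ nor the law of $\xi$ depends on $o$.

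Let $R$ be the largest effective resistance between two vertices. Then $1\le R\le2t_{\rm hit}$, all $\eta_x$ and $\xi_x$ have variance at most $R$, and $W(U)\ge1/R$ for nontrivial $U$. We use four known facts.

* **(F1)** [10] The fields $2\ell_x(\tau(s))+\eta_x^2$ and $(\sqrt{2s}+\eta_x)^2$ have the same law.
* **(F2)** [7; 19, Corollary 1.5] $M^2/2\le t_{\rm cov}+C\sqrt{t_{\rm cov}t_{\rm hit}}$ for a universal $C$.
* **(F3)** (Gaussian concentration) $\mathbb P(\max_x|\eta_x|\ge M+\sqrt{2Rk})\le2e^{-k}$, and likewise for $\xi$.
* **(F4)** (Cameron–Martin and Jensen) If $E=-E$ and $g_o=0$, then $\mathbb P(\eta-g\in E)\ge e^{-L(g)/2}\mathbb P(\eta\in E)$. The same holds for $\xi$ when $\mu(g)=0$. For independent copies, the costs add.

**Lemma 1** (Counting Cuts). *If $p=\mathbb P(\max_x|\eta_x|\ge\theta)\le1/2$, then $\sum_{U\text{ nontrivial}}e^{-8\theta^2W(U)}\le4p$.*

*Proof.* The field $\theta+\eta$ lies in $(0,2\theta)^S$ with probability $1-p$. On this box, changing its sign on a set $U\not\ni o$ multiplies the density by at least $e^{-8\theta^2W(U)}$. The reflected boxes are disjoint from each other and from the original one. So the sum over nonempty $U\not\ni o$ is at most $p/(1-p)$. Complements contribute the same amount. □

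**Lemma 2** (Population Cuts). *Let $S'$ be a partition with $\mu(S'_l)\ge\pi/3$ for all $l$. Let $g_l$ be the component of $1_{S'_l}$ orthogonal to the block-constant functions. After relabelling, $\sum_l\mu(S'_l\triangle S_l)\le(6/\pi)\sum_l\|g_l\|^2$. Moreover, for every increasing function $\varphi$,*
$$\sum_l\frac{\langle1_{S'_l},\varphi(\mathcal L)1_{S'_l}\rangle}{\mu(S'_l)}-\sum_{i\le r}\varphi(\lambda_i)\ \ge\ \sum_l\big\langle g_l,(\varphi(\mathcal L)-\varphi(\lambda_r))g_l\big\rangle.$$

*Proof.* Put $p_{kl}=\mu(S_k\cap S'_l)/\mu(S_k)$. Then
$$\sum_l\|g_l\|^2=\sum_k\mu(S_k)\Big(1-\sum_lp_{kl}^2\Big)\ge\sum_k\mu(S_k)\big(1-\max_lp_{kl}\big)=:d.$$
If $d<\pi/3$, the map $k\mapsto\arg\max_lp_{kl}$ is onto. It gives a labelling with total symmetric difference $2d$. Otherwise every labelling has total at most $2\le6d/\pi$.

Let $c_i\in[0,1]$ be the squared norm of the projection of the $i$-th unit eigenfunction onto the span of the $1_{S'_l}$. The first sum in the statement is $\sum_i\varphi(\lambda_i)c_i$, and $\sum_ic_i=r$. So the left side is at least $\sum_{i>r}(\varphi(\lambda_i)-\varphi(\lambda_r))c_i$. This equals the right side with its $l$-th term divided by $\mu(S'_l)\le1$. □

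## A.2 Proof of Theorem 1

Let $\delta=c\Delta$, where $c$ is small in terms of $\pi$, and let $\theta=M+\sqrt{2R\log(C/\zeta)}$. By (F2), we may assume that $n\delta^2/\theta^2$ exceeds any given constant.

By (F1) and (F3), for each $s$, we have $\max_x|\ell_x(\tau(s))-s|\le\theta\sqrt{2s}+\theta^2$ with probability at least $1-\zeta/10$. The average $\tau(s)=\sum_x\mu_x\ell_x(\tau(s))$ then obeys the same bound. The $n$-th step occurs at a time in $(1\pm\delta/4)n$ with probability at least $1-2e^{-c\delta^2n}$.

Taking $s=(1\pm\delta/2)n$ gives an event $\mathcal E$ of probability at least $1-\zeta/2$ on which all local times at step $n$ lie in $(1\pm\delta)n$. On $\mathcal E$, the number $N(F)$ of steps along a set $F$ of ordered pairs lies between Poisson variables with means $(1\pm\delta)n\,w(F)$. Hence, for $v\ge w(F)$,
$$\mathbb P\big(\mathcal E,\ |N(F)/n-w(F)|>2\delta v\big)\le2e^{-c\delta^2nv}.\tag{2}$$

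Fix $l$ and a set $B\ne S_l$. Put $f=1_B-1_{S_l}$, $U_1=B\setminus S_l$ and $U_2=S_l\setminus B$. Then $2\|f\|^2\ge L(f)\ge W(U_1)+W(U_2)$. Apply (2) to the following sets:

* the pairs that cross $\partial B$ but not $\partial S_l$, and conversely, with $v=2L(f)$;
* the pairs starting in $U_1$, and those starting in $U_2$, with $v=\|f\|^2$;
* the pairs crossing $\partial S_l$, with $v=2W(S_l)$, and those starting in $S_l$, with $v=1$.

By Lemma 1, the failure probabilities sum to at most $\zeta/2$ over all $l,U_1,U_2$. We work on the event that $\mathcal E$ and all these estimates hold. In particular, $|\widehat\mu(B)-\mu(B)|\le C\delta$ for every $B$. So the true partition is feasible, and every feasible partition has block masses at least $\pi/3$.

Let $\alpha_l=W(S_l)/\mu(S_l)\le\lambda_r$. We have
$$\frac{W(B)}{\mu(B)}-\alpha_l=\frac{W(B)-W(S_l)-\alpha_l\,(\mu(B)-\mu(S_l))}{\mu(B)}.$$
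The same identity holds with $W$ replaced by $N(\partial\,\cdot)/(2n)$ and $\mu$ by $\widehat\mu$. When $\mu(B)\ge\pi/3$, our estimates show that the two versions differ by at most $C\delta(L(f)+\lambda_r\|f\|^2)$.

Take a feasible partition $S'$, labelled as in Lemma 2, and put $f_l=1_{S'_l}-1_{S_l}$. Since $L(f_l)\le L(g_l)+\lambda_r\|f_l\|^2$ and $\lambda_r\|g_l\|^2\le L(g_l)$, the errors total at most $C\delta\sum_lL(g_l)$. By Lemma 2, the population objective of $S'$ exceeds that of the true partition by at least $\Delta\sum_lL(g_l)$. For $C\delta<\Delta$, the empirical excess is positive unless every $g_l$ vanishes. □

## A.3 Every Cut Is Crossed

To prove Theorem 2, it suffices to show success w.h.p. along any sequence of admissible networks with $n\ge(1+\epsilon)t_{\rm cov}/\gamma^2$ and $n/t_{\rm hit}\to\infty$. We fix such a sequence in Sections A.3–A.6. Constants may depend on $\epsilon,\gamma,\pi$.

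Up to an event of probability $o(1)$, the retained steps are those of the continuous-time walk on $[0,t]$. Put
$$K=t/R\to\infty,\qquad\lambda=\frac{2\alpha}{1-\gamma}\le\lambda_{r+1}.$$
By (F2) and (F3), there is a constant $\epsilon_0\in(0,1/4)$ such that w.h.p.
$$\max_x|\eta_x|,\ \max_x|\xi_x|\ \le\ (1-4\epsilon_0)\gamma\sqrt{2t}.\tag{3}$$
By (F1), $\ell_x(\tau(s))$ has mean $s$ and variance at most $2sR$. So $\tau(\gamma t)\le t\le\tau(2t)$ w.h.p. Now (F1) and Lemma 1 give
$$\max_x\ell_x(t)\le6t\ \text{ w.h.p.},\qquad\sum_{U\text{ nontrivial}}e^{-16tW(U)}=o(1).\tag{4}$$
These statements hold uniformly in the starting vertex.

**Lemma 3.** *There is a constant $c_1\in(0,1)$ such that w.h.p. $N(\partial U)\ge c_1tW(U)$ for all $U$.*

*Proof.* Condition on the start $o$. It suffices to count steps up to $\tau(\gamma t)$, and in this proof $N$ and $\ell$ refer to that time. Put $q=\sqrt{2\gamma t}$, $\epsilon_1=1-\sqrt\gamma$ and $\phi=q+\eta$. By (3), w.h.p. all values of $\phi$ lie in $I=[\epsilon_1q,2q]$.

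*Step 1: a typical set for the field.* Order the vertices with $o$ first. Gaussian elimination of the Laplacian gives
$$L(f)=\sum_{x\ne o}c_x(f_x-p_xf)^2,$$
where $c_x\ge1/R$ and $p_xf$ is a convex combination of values at earlier vertices. The normalizing constant of $\eta$ is $Z_0=\prod_x\sqrt{2\boldsymbol\pi/c_x}$, where $\boldsymbol\pi=3.14\ldots$ Define
$$\chi_x(f)=\exp\big(-(1-\epsilon_1/2)\,c_x(p_xf)^2/2\big).$$

Suppose the earlier values of $\phi$ lie in $I$. Then $p_x\phi-\epsilon_1q\le(1-\epsilon_1/2)p_x\phi$ and $c_x(p_x\phi)^2\ge cK$. For large $K$, the conditional probability of $\phi_x<\epsilon_1q$ is therefore at least $\chi_x(\phi)$. Summing over the first vertex at which $\phi$ leaves $I$ gives $\mathbb E[1\{\phi\in I^S\}\sum_x\chi_x(\phi)]=o(1)$. Thus, for some $\omega=o(1)$, w.h.p. $\phi$ belongs to
$$\mathcal G=\Big\{\rho\in I^S:\ \rho_o=q,\ \sum_x\chi_x(\rho)\le\omega\Big\}.$$

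*Step 2: a sum over colorings.* Fix $\beta\in(0,1)$ with $(1-\beta)^3\ge1-\epsilon_1/2$. Take unit vectors $v_1,\dots,v_4$ with pairwise inner products $\beta$. For a coloring $k:S\to\{1,2,3,4\}$ with $k_o=1$, define
$$I_k=Z_0^{-1}\int_{\mathcal G}e^{-L(\rho v_k)/2}\,d\rho,\qquad L(\rho v_k)=L(\rho)+2(1-\beta)\sum_{\{x,y\}:\,k_x\ne k_y}w_{xy}\rho_x\rho_y.$$
Here $\rho v_k$ is the vector field $x\mapsto\rho_xv_{k_x}$.

Fix the values and colors before $x$, with all values in $I$. Then $p_x(\rho v_k)=\sum_ja_jv_j$, where $a_j\ge0$ and $\sum_ja_j=a:=p_x\rho$. Its distance $d_i$ to the line $\mathbb Rv_i$ satisfies $d_i^2\ge(1-\beta)\sum_{j\ne i}a_j^2$. If some $a_j\ge(1-\beta)a$, three of the $d_i^2$ are at least $(1-\beta)^3a^2$. Otherwise all four are at least $(1-\beta)\beta^2a^2/3$. In both cases, for large $K$,
$$\sqrt{\frac{c_x}{2\boldsymbol\pi}}\sum_i\int e^{-c_x|uv_i-p_x(\rho v_k)|^2/2}\,du=\sum_ie^{-c_xd_i^2/2}\le1+3\chi_x(\rho).$$

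On $\mathcal G$, we have $1\le e^{3\omega}\prod_x(1+3\chi_x(\rho))^{-1}$. Insert this factor, enlarge $\mathcal G$ to $\{\rho\in I^S:\rho_o=q\}$, and integrate from the last vertex to the first. This gives $\sum_kI_k\le e^{3\omega}$. The constant coloring contributes $\mathbb P(\phi\in\mathcal G)=1-o(1)$. Hence
$$\sum_{k\text{ nonconstant}}I_k=o(1).\tag{5}$$

*Step 3: transfer to the walk.* Let $U\not\ni o$ be nonempty. Put $b=\beta/2$ and $J_U(f)=\sum_{x\in U,y\notin U}w_{xy}f_xf_y$. For measurable $F\ge0$,
$$\mathbb E\big[F(2\ell+\eta^2)\,b^{N(\partial U)}e^{-(1-b)J_U(\eta)}\big]=\mathbb E\big[F(\phi^2)\,e^{-(1-b)J_U(\phi)}\big].\tag{6}$$

By uniqueness of Laplace transforms, it suffices to check this for $F(y)=e^{-\sum_xu_xy_x/2}$ with $u\ge0$. Let $Q(f)=L(f)+2(1-b)J_U(f)+\sum_xu_xf_x^2$ and $Q_*=\min\{Q(h):h_o=1\}$. The minimizer at $x$ is the expectation of $b^{N(\partial U)}e^{-\sum_yu_y\ell_y}$ for a walk from $x$ stopped at $o$, because both solve the same linear equations. Excursions from $o$ form a Poisson process, so the walk contributes $e^{-\gamma tQ_*}$ to the left side. Completing the square on the right side gives the same factor $e^{-q^2Q_*/2}$. On both sides the remaining factor is $Z_0^{-1}\int_{f_o=0}e^{-Q(f)/2}df$. This proves (6).

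Let $\mathcal E$ be the event that, given the walk, $\sqrt{2\ell+\eta^2}\in\mathcal G$ with probability at least $1/2$. By (F1), $\mathcal E$ holds w.h.p. Also, $|J_U(\eta)|\le4RW(U)$ with probability at least $3/4$. So (6) gives
$$\mathbb P\big(\mathcal E,\ N(\partial U)<c_1tW(U)\big)\le4e^{4RW(U)}b^{-c_1tW(U)}\,\mathbb E\big[1\{|\phi|\in\mathcal G\}e^{-(1-b)J_U(\phi)}\big].$$

Put $\rho=|\phi|$, and color each vertex by its sign and its membership in $U$. Comparing edge by edge, we find that on $\mathcal G$,
$$\tfrac12L(\phi)+(1-b)J_U(\phi)\ge\tfrac12L(\rho v_k)+b\,\epsilon_1^2q^2W(U).$$
For small $c_1$ and large $K$, the last term absorbs $e^{4RW(U)}b^{-c_1tW(U)}$. Different choices of $U$ and signs give different nonconstant colorings. The sum over $U$ is therefore $o(1)$ by (5). □

## A.4 A Union Bound Through Proxies

Mark the points of an independent Poisson process of rate $\nu$ on the time axis, where the ratio $\nu/\alpha\ge1$ is fixed. Let $V(U)$ be the number of marks in $[0,t]$ at which the walk is in $U$, plus the number of steps between different blocks that have an endpoint in $U$.

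**Lemma 4.** *For every $\delta\in(0,1)$, there is $\delta'\in(0,\delta)$, independent of $\nu$, with the following properties.*

*(a) W.h.p., every nontrivial $U$ with $\nu\mu(U)\le\delta'W(U)$ satisfies $V(U)\le\delta tW(U)$.*

*(b) Call $B$ a proxy of $U$ if $\nu\mu(U\triangle B)\le\delta'W(U)$. Let $\mathcal P$ be a nonrandom probability measure on sets, and let $p(U)$ be the mass of the proxies of $U$. Let $Z_B$ be random variables with $\mathbb Ee^{Z_B}\le C$. W.h.p., every nontrivial $U$ with $p(U)>0$ has a proxy $B$ in the support of $\mathcal P$ such that*
$$V(U\triangle B)\le\delta tW(U),\qquad Z_B\le\log\frac1{p(U)}+\delta tW(U).$$

*Proof.* On $\{\max_x\ell_x(t)\le6t\}$, the compensator of $V(D)$ is at most $18\nu t\mu(D)$. If $\nu\mu(D)\le\delta'v$, the exponential martingale bound gives, for small $\delta'$,
$$\mathbb P\big(V(D)>\delta tv,\ \max_x\ell_x(t)\le6t\big)\le(18e\delta'/\delta)^{\delta tv}\le e^{-16tv}.$$
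With (4), this proves (a).

By Markov's inequality and (4), it also shows that w.h.p., for every $U$, proxies of total mass at least $p(U)/2$ satisfy the first inequality in (b). Moreover, $\int e^{Z_B}d\mathcal P\le K$ w.h.p. So one of these proxies has $e^{Z_B}\le2K/p(U)$. Finally, $2K\le e^{\delta K}\le e^{\delta tW(U)}$ for large $K$. □

## A.5 The Bound for a Single Set

Fix a block $A$ and $\delta\in(0,1/2)$. For $B\subset A$, define the capacity
$$\operatorname{Cap}_\nu(B)=\min\big\{L(h)+\nu\|1-h\|_B^2:\ 0\le h\le1,\ \mu(h)\le\delta\big\}.$$
Observe the walk at the marks and at all times spent outside $A$. Let $N_\nu(B)$ count the changes of $1_B$ along these observations in $[0,t]$. Then $N_\nu(B)\le N(\partial B)$. Put
$$z=\sqrt{\frac{1-\gamma}{1+\gamma}},\qquad\kappa=z^{-2}-1=\frac{\gamma\lambda}{\alpha}.$$

**Lemma 5.** *If $\nu/\alpha$ is large enough in terms of $\delta$, and $\mu(B)$ is small enough in terms of $\delta$ and $\nu/\alpha$, then*
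$$\mathbb E\,z^{N_\nu(B)-2N(B,A^c)}\le z^{-2}\exp\big(-(1-\delta)\gamma^2t\operatorname{Cap}_\nu(B)\big).$$

*Proof. Step 1: a Feynman–Kac formula.* Take unit vectors $e_1,e_2\in\mathbb R^2$ with $e_1\cdot e_2=z$. To an observation in $B$, attach the orthogonal projection onto $e_2$. To any other observation, attach the projection onto $e_1$. The ordered product $\Theta$ of these projections satisfies $e_1\cdot\Theta e_1\ge z^{N_\nu(B)+2}$.

Consider fields $\psi=be_1+ae_2$, where $a,b$ are functions and $a$ vanishes outside $A$. Let $X_t$ be the position of the walk. The maps $\psi\mapsto\mathbb E_x[(1+\kappa)^{N(B,A^c)}\Theta\psi(X_t)]$ form a semigroup on these fields. Differentiating at zero shows that its generator is self-adjoint in $L^2(\mu)$, with quadratic form $-\Phi$, where
$$\Phi(\psi)=L(\psi)+(1-z^2)\nu D-2\kappa\sum_{x\in B,\,y\notin A}w_{xy}(b_x+za_x)b_y,\qquad D=\|b\|_B^2+\|a\|_{B^c}^2.$$
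The walk is stationary and the constant field $e_1$ has norm one. So it suffices to prove
$$\Phi(\psi)\ge(1-\delta)\gamma^2\operatorname{Cap}_\nu(B)\quad\text{whenever }\|\psi\|=1.\tag{7}$$

*Step 2: the main part of the form.* Let $\mathcal H$ be the space of functions with mean zero on every block. It is preserved by $P$ and by multiplication with $1_A$, and $\mathcal L\succeq\lambda$ on it. Write $a=a_0+f$ and $b=b_0-u$, with $a_0,b_0$ block-constant and $f,u\in\mathcal H$. Then $f$ is supported on $A$.

Let $\beta$ be the value of $b_0$ on $A$, and put $\mathcal N=L(a)+L(b)+\nu D$. Since $\lambda_2\ge\pi\alpha$, block masses are at least $\pi$, and $a=0$ outside $A$, the Poincaré inequality gives
$$\|a\|^2+\|b-\beta\|^2+\|u\|^2+\|b_0-\beta\|_\infty^2\le C\mathcal N/\alpha.\tag{8}$$

For $x\in A$, we have $b_y=(u_x-u_y)+b_x+(b_0(y)-\beta)$. Substitute this in the sum in $\Phi$. Keep the term $za_x(u_x-u_y)$ and extend its range from $x\in B$ to $x\in A$. By Cauchy–Schwarz, (8) and $D\le\mathcal N/\nu$, the total error is at most $C(\sqrt{\alpha/\nu}+\sqrt{\mu(B)})\mathcal N$.

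Lumpability gives $\sum_{x\in A,y\notin A}w_{xy}(u_x-u_y)=0$, so we may replace $a$ by $f$ in the retained term. Thus
$$|\Phi-\Phi_0|\le C\big(\sqrt{\alpha/\nu}+\sqrt{\mu(B)}\big)\mathcal N,\qquad\Phi_0=L(b_0e_1+a_0e_2)+\Psi+(1-z^2)\nu D,\tag{9}$$
where
$$\Psi=L(f)+L(u)-2zL(f,u)-2z\kappa\sum_{x\in A,\,y\notin A}w_{xy}f_x(u_x-u_y).$$

*Step 3: the factor $\gamma^2$.* Split $\mathcal H$ into functions on $A$ and on $A^c$. Accordingly, write
$$u=(u_1,u_2),\qquad\mathcal L=\begin{pmatrix}\mathcal L_1&-T\\-T^*&\mathcal L_2\end{pmatrix},\qquad H=T\mathcal L_2^{-1}T^*,\qquad\Lambda=\mathcal L_1-H.$$
Then $\|T\|\le\alpha$, $0\preceq H\preceq\alpha^2/\lambda$ and $\Lambda\succeq\lambda$. The function $u^*=(u_1,\mathcal L_2^{-1}T^*u_1)$ satisfies $L(u^*)=\langle u_1,\Lambda u_1\rangle$. Let $\alpha_A\le\alpha$ be the exit probability of $A$, and put
$$E=\gamma I-\kappa\alpha_A\Lambda^{-1},\qquad J=\kappa\Lambda^{-1/2}H\Lambda^{-1/2},\qquad Y=(1+\gamma)I-E-J.$$
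We have $0\preceq E\preceq\gamma$ and $0\preceq J\preceq\gamma(1-\gamma)/2$.

The sum in $\Psi$ equals $\alpha_A\langle f,u_1\rangle-\langle f,Tu_2\rangle$, and $z(1+\kappa)=1/z$. Completing the square in $u_2$ gives
$$\Psi=L(d)+\langle f',(I-J)f'\rangle+\|u'\|^2-2z\langle Yf',u'\rangle,$$
where $f'=\Lambda^{1/2}f$, $u'=\Lambda^{1/2}u_1$ and $d=u_2-\mathcal L_2^{-1}T^*(u_1-f/z)$.

Since $(E+J)^2\preceq2E^2+2J^2\preceq2\gamma E+\gamma(1-\gamma)J$,
$$Y^2\preceq(1+\gamma)^2I-2E-(2+\gamma+\gamma^2)J\preceq(1+\gamma)^2(I-J).$$
Let $s=\langle f',(I-J)f'\rangle^{1/2}$. As $z(1+\gamma)=\sqrt{1-\gamma^2}$, we obtain
$$\Psi-L(d)\ge s^2+\|u'\|^2-2\sqrt{1-\gamma^2}\,s\|u'\|\ge\gamma^2\max\{s^2,L(u^*)\}.\tag{10}$$

*Step 4: conclusion.* We have $L(f)\le Cs^2$ and $u=u^*+d-\mathcal L_2^{-1}T^*f/z$. The last function has energy $\langle f,Hf\rangle/z^2\le CL(f)$. So (10) implies $L(f)+L(u)\le C\Psi$, and hence $\mathcal N\le C\Phi_0$. By (9) and the hypotheses, $\Phi\ge(1-\delta/2)\Phi_0$.

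In proving (7), we may assume $\Phi\le\operatorname{Cap}_\nu(B)\le\nu\mu(B)$. Then $\mathcal N\le C\nu\mu(B)$. By (8) and (10), both $\|\psi-\beta e_1\|^2$ and $\|u^*\|^2$ are at most $C\nu\mu(B)/\alpha$. For small $\mu(B)$, it follows that $\beta^2\ge1-\delta/2$, and that $u^*/\beta$ truncated to $[0,1]$ has mean at most $\delta$.

Finally, $b=\beta-u^*$ on $B$ and $1-z^2\ge\gamma^2$. Therefore
$$\Phi_0\ge\gamma^2\big(L(u^*)+\nu\|\beta-u^*\|_B^2\big)\ge\gamma^2\beta^2\operatorname{Cap}_\nu(B).$$
This proves (7). □

## A.6 Proof of Theorem 2

**The true partition is stable.** We show that for a small constant $\delta_0$, w.h.p.
$$2N(U,A^c)<N(\partial U)\tag{11}$$
for every block $A$ and every nonempty $U\subset A$ with $\mu(U)\le3\delta_0$. Write $W=W(U)$.

Apply Lemma 4(a) with $\nu=\alpha$ and $\delta=c_1/3$. With Lemma 3, it gives a constant $\Gamma$ such that w.h.p. (11) holds whenever $W\ge\Gamma\alpha\mu(U)$. It remains to treat sets with $W<\Gamma\alpha\mu(U)$.

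We choose the remaining constants in the following order:

1. $\delta\le\epsilon_0/2$ is small in terms of $\epsilon_0,\gamma,\pi,\Gamma$, and $\delta'$ is given by Lemma 4.
2. $j_0$ is an integer with $j_0\ge4/(\delta^2\delta')$.
3. $\nu_0/\alpha$ is large enough for Lemma 5. We use the rates $\nu=2^j\nu_0$ with $1\le j\le j_0$.
4. $\delta_0\le\delta/3$ is small enough that Lemma 5 applies at all these rates when $\mu(B)\le4\delta_0$.

The test function $1_U$ gives an upper bound on the capacity, and $L(h)\ge\pi\alpha\|h-\mu(h)\|_U^2$ gives a lower bound:
$$W\ge\operatorname{Cap}_\nu(U)\ge\frac{\pi\alpha\mu(U)}8\ge\frac{\pi W}{8\Gamma}.\tag{12}$$
If $h$ attains $\operatorname{Cap}_\nu(U)$, then $\operatorname{Cap}_\nu(U)-\operatorname{Cap}_{\nu/2}(U)\ge\frac\nu2\|1-h\|_U^2$. These differences sum to at most $W$. So at one of our rates,
$$\nu\,\mu\{x\in U:h_x<1-\delta\}\le\frac{2W}{j_0\delta^2}\le\frac{\delta'W}2.\tag{13}$$
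Fix this $\nu$ and $h$ for $U$.

Let $q=\gamma\sqrt{2t}$, and let $\xi,\xi'$ be independent centered free fields. Let $\mathcal P$ be the law of
$$B=\{x\in A:\ \xi_x>(1-3\epsilon_0)q,\ \ \xi'_x>\delta q/2\}.$$
This law does not depend on $U$. To bound $p(U)$ from below, write
$$\xi=(1-\epsilon_0)q\,(h-\mu(h))+\tilde\xi,\qquad\xi'=\delta q\,(1_U-\mu(U))+\tilde\xi'.$$
The set $U^+=U\cup\{h-\mu(h)>\epsilon_0\}$ has mass at most $CW/\alpha$, by the Poincaré inequality. Consider the symmetric event
$$\max_x|\tilde\xi_x|\le(1-4\epsilon_0)q,\qquad\nu\,\mu\{x\in U^+:\max(|\tilde\xi_x|,|\tilde\xi'_x|)\ge\delta q/4\}\le\delta'W/2.$$

On this event, $B\subset U^+$. Moreover, $B$ agrees with $U$ outside the exceptional sets in this display and in (13). So $B$ is a proxy of $U$. For two centered free fields, the event has probability $1-o(1)$ uniformly in $U$. This follows from (3), Chebyshev's inequality at each vertex, and Markov's inequality. By (F4),
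$$\log\frac1{p(U)}\le\gamma^2t\big[(1-\epsilon_0)^2\operatorname{Cap}_\nu(U)+\delta^2W\big]+1.\tag{14}$$

For $B\subset A$ with $\mu(B)\le4\delta_0$, define
$$Z_B=\big(2N(B,A^c)-N_\nu(B)\big)\log(1/z)+(1-\delta)\gamma^2t\operatorname{Cap}_\nu(B),$$
and put $Z_B=0$ otherwise. By Lemma 5, we may apply Lemma 4(b) for each of the finitely many blocks and rates. Let $B$ be the proxy it provides for $U$. Then $\mu(B)\le(1+\delta\Gamma)\mu(U)\le4\delta_0$ and $\operatorname{Cap}_\nu(B)\ge\operatorname{Cap}_\nu(U)-\delta W$.

Suppose that (11) fails. Then $2N(U,A^c)\ge N_\nu(U)$, and so
$$2N(B,A^c)-N_\nu(B)\ge-2V(U\triangle B)\ge-2\delta tW.$$
Combining Lemma 4(b) with (14) and $tW\ge K$ yields
$$\big(1-\delta-(1-\epsilon_0)^2\big)\operatorname{Cap}_\nu(U)\le C\delta W,$$
where $C$ depends only on $\gamma$. For small $\delta$, this contradicts (12). Hence (11) holds.

**The solution of (1) is nearly correct.** The spectral decomposition of $1_x/\mu_x$ shows that its average over a stationary trajectory of length $k$ has variance at most $2R/k$. This holds in discrete and continuous time. Therefore $\sum_x|\widehat\mu_x-\mu_x|\to0$ in probability.

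The same bound shows that the compensator of $N(\partial S_l)$ is $(2+o(1))tW(S_l)$ in probability. The martingale part has variance $2tW(S_l)$, and $tW(S_l)\ge K$. After division by $2t$, the objective of the true partition is thus $\sum_{i\le r}\lambda_i+o(\alpha)\le(r+1)\alpha$ w.h.p. By Lemma 3 and the Poincaré inequality, each block $U$ of a minimizer then satisfies
$$c\alpha\le W(U)\le C\alpha.\tag{15}$$

We now choose $\nu$ and $\delta$ afresh. Put $\varphi(x)=\nu x/(\nu+x)$ and $W_\nu(B)=\langle1_B,\varphi(\mathcal L)1_B\rangle$. We claim that for fixed $\nu/\alpha$ and $\delta_1>0$, w.h.p. all $U$ satisfying (15) have
$$N(\partial U)/(2t)\ge W_\nu(U)-\delta_1\alpha.\tag{16}$$

The positions at the marks form a stationary reversible chain with kernel $Q=\nu(\nu+\mathcal L)^{-1}$. Its gap is at least a constant $c_\nu$ depending on $\nu/\alpha$. Let $N'(B)$ count its crossings of $\partial B$ in the first $j=\lfloor(1-\delta)\nu t\rfloor$ transitions. W.h.p. these transitions occur before time $t$.

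For $s\in(0,1)$, let $Q_s$ be $Q$ with its entries across $\partial B$ multiplied by $e^{-s}$. For a unit vector $h$ and $g=h-\mu(h)$,
$$\langle h,Q_sh\rangle\le1-c_\nu\|g\|^2-(1-e^{-s})\Big(\frac{2W_\nu(B)}\nu-4\|g\|\Big)\le1-\frac{2sW_\nu(B)}\nu+C_\nu s^2.$$
Since $Q_s$ is self-adjoint with nonnegative entries, this bounds its norm. Thus $Z_B=-sN'(B)+j(2sW_\nu(B)/\nu-C_\nu s^2)$ satisfies $\mathbb Ee^{Z_B}\le1$.

Let $\mathcal P$ be the law of $\{x:\eta_x>\delta\sqrt t/2\}$, with $\eta$ pinned at a fixed vertex. Passing to the complement, we may assume that $U$ avoids this vertex. W.h.p., $\mu\{x:|\eta_x|\ge\delta\sqrt t/2\}\le K^{-1/2}$. So (15) and (F4), with the shift $\delta\sqrt t\,1_U$, give $p(U)\ge\frac12e^{-\delta^2tW(U)/2}$.

Lemma 4(b) provides a proxy $B$ with
$$Z_B\le3\delta tW(U),\qquad N(\partial U)\ge N'(B)-2\delta tW(U),\qquad|W_\nu(B)-W_\nu(U)|\le\delta W(U).$$
Choosing first $s$ and then $\delta$ small proves (16).

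Now apply Lemma 2 to a minimizer $S'$. We have $\varphi(x)\ge x-x^2/\nu$ and $\lambda_r\le(1-\gamma)\lambda$. Comparing with the objective of the true partition gives
$$\Big(\gamma\lambda-\frac{\lambda^2}\nu\Big)\sum_l\|g_l\|^2\le C\delta_1\alpha+\frac{r\lambda^2}\nu+o(\alpha).$$
Take $\nu/\alpha$ large and $\delta_1$ small. By Lemma 2, w.h.p. $S'$ disagrees with the true partition on a set of $\widehat\mu$-mass at most $\delta_0$.

**Conclusion.** By Lemma 3, w.h.p. every vertex is observed. Also w.h.p., every set with $\widehat\mu(U)\le2\delta_0$ has $\mu(U)\le3\delta_0$, so (11) says that the true partition is $\delta_0$-stable. It therefore solves the last step of Algorithm 1. By Section 3.2, it is the only solution. □

## A.7 Proof of Theorem 3

(a) Success requires that all vertices be visited. If this has probability at least $1/2$ in $n$ steps from every start, restarting gives $t_{\rm cov}\le2n$. If $t_{\rm hit}=o(t_{\rm cov})$, the time to visit all vertices is $(1+o(1))t_{\rm cov}$ in probability [2].

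(b) We may take $n=\lceil(1-\epsilon)t_{\rm cov}/\gamma^2\rceil$. The likelihood of a balanced partition is strictly decreasing in the number of steps that cross it. The Bayes rule therefore outputs a minimum bisection. It suffices to show that w.h.p. the true partition is not one.

The signs along the trajectory form a two-state chain that keeps its value with probability $(1+\gamma)/2$. Given the signs, the vertices are independent and uniform in their blocks. Call an interior time *good* if both adjacent signs agree with its own, and *bad* if both disagree. W.h.p., each block receives $(1+o(1))\frac n2(\frac{1+\gamma}2)^2$ good times and $(1+o(1))\frac n2(\frac{1-\gamma}2)^2$ bad times.

Fix a small $\delta>0$. By Poissonization, w.h.p. we can bound the good counts of the vertices from above, and their bad counts from below, by independent Poisson variables with means
$$a=(1+\delta)\frac nm\Big(\frac{1+\gamma}2\Big)^2,\qquad b=(1-\delta)\frac nm\Big(\frac{1-\gamma}2\Big)^2.$$
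Let $k=\lfloor\sqrt{ab}\rfloor$. By Stirling's formula, the two variables at a given vertex equal $k$ and $k+2$ with probability
$$\exp\big(-(\sqrt a-\sqrt b)^2-O(\log\log m)\big)\ge m^{-1+\epsilon/2}.$$

So w.h.p. each block contains at least $m^{\epsilon/3}$ vertices with at least two more bad times than good times. Moving one such vertex to the other block strictly reduces the number of crossings, even allowing for the two ends of the trajectory. Every vertex is visited $O(\log m)$ times w.h.p. Hence there are two such vertices in opposite blocks with no step between them. Swapping them gives a balanced partition with fewer crossings. □
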